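\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathcal I}
\newcommand{\m}{\mathfrak m}
\newcommand{\Id}{I_d}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dom}{dom}

\title{An Exact Criterion for the Semiconcavity of Schr\"odinger Potentials for Regime-Switching Brownian Motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
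This paper studies the semiconcavity of the potentials of the Schr\"odinger bridge with regime switching, a question raised in \cite{EKRW}. In each regime the reference process has a constant drift $b_i$ and a constant nondegenerate diffusion matrix $a_i$. The switching rates may depend on time and position; their logarithms are bounded, together with two space derivatives. The marginals are strongly log-concave up to regime-dependent Lipschitz and bounded perturbations. The main result is that the potentials are semiconcave for all such marginals if and only if one diffusion matrix $a_*$ dominates the others and the drifts satisfy an explicit condition, which is automatic when each $a_*-a_i$ is zero or invertible. In that case the Hessians are bounded uniformly along the Sinkhorn iteration started from zero. When no matrix dominates, the Hessians grow quadratically for suitable Gaussian marginals. For the coupled Hamilton--Jacobi--Bellman system with a common convex terminal condition, we show that the loss of convexity is at most logarithmic in the gradient, and that this order is attained. The criterion is the same when the terminal regime is unobserved.
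\end{abstract}

\section{Introduction}

A Schr\"odinger bridge is the entropic projection of a reference process onto the set of path laws with two given marginals \cite{Leo}. It is described by two potentials, which are computed in practice by the Sinkhorn algorithm. On unbounded spaces, much of the quantitative theory rests on upper bounds for the Hessians of these potentials. Such semiconcavity bounds give stability of the optimal coupling, exponential convergence of the algorithm, and convergence of the derivatives of the iterates \cite{CCGT,GT}.

In this paper, we consider the regime-switching problem of Zlotchevski and Chen \cite{ZC}. The state space is $E=\R^d\times\I$, with $\I=\{1,\dots,m\}$, and the reference process $Z_t=(X_t,I_t)$ satisfies
\begin{equation}\label{eq:model}
dX_t=b_{I_t}\,dt+\sigma_{I_t}\,dW_t,\qquad
\mathbb P\bigl(I_{t+h}=j\mid Z_t=(x,i)\bigr)=\lambda_{ij}(t,x)h+o(h)\quad(j\ne i).
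\end{equation}
We write $a_i=\sigma_i\sigma_i^\top$. Eichinger, Kazeykina, Ren and Wang \cite{EKRW} proved exponential convergence of the Sinkhorn algorithm for regime-switching bridges with compactly supported marginals. Their semiconcavity estimate comes from compactness. They observe that the usual theory would require semiconcavity for a coupled system of equations, and leave open whether it holds.

We answer this question for constant $b_i$, constant nondegenerate $a_i$, and rates whose logarithms are bounded together with two space derivatives. The marginals are strongly log-concave up to Lipschitz and bounded perturbations, which may depend on the regime. Theorem~\ref{thm:main} states that semiconcavity holds for all such marginals if and only if there is $a_*\in\{a_1,\dots,a_m\}$ such that, for every $k$,
\[
a_k\preceq a_*,\qquad
b_k\in\operatorname{conv}\{b_l:\ a_l=a_*\}+\operatorname{Range}(a_*-a_k).
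\]
Neither the switching rates nor the time horizon enter the criterion. It always holds for isotropic noise, and it fails on a nonempty open set of coefficients as soon as $d,m\ge2$.

The reason is geometric. Over a long displacement, the process can share its time among the regimes at a negligible cost. To leading order, the transport cost is therefore half the square of the norm whose unit ball is the convex hull of the ellipsoids $\{z\cdot a_i^{-1}z\le1\}$. If no ellipsoid contains the others, this ball has flat pieces. We show that these force the conditional laws of the bridge to split, even between suitable Gaussian marginals. The Hessian of a potential then reaches order $R^2$ in the ball of radius $R$, which is the largest order possible (Theorem~\ref{thm:gauss}).

Convex terminal conditions behave much better. Starting from a convex function common to all regimes, the solution $u$ of the coupled Hamilton--Jacobi--Bellman system satisfies $\nabla^2u_i\succeq-C\log(2+|\nabla u_i|)\Id$, whether or not the criterion holds. The logarithm is needed already for two regimes in the plane, and it disappears under the criterion (Theorem~\ref{thm:hjb}).

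For a single regime there is an extensive literature. The heat flow preserves log-concavity \cite{Pre,BL}, and this property is rigid among diffusion semigroups \cite{Kol}. Hessian bounds for entropic potentials with quadratic cost were obtained in \cite{FGP,CP} and extended to general moduli of convexity in \cite{GS}. Conforti \cite{Con} treated weakly log-concave marginals by reflection coupling. This method was applied to the Sinkhorn algorithm in \cite{CDG} and extended to general scalar heat flows in \cite{CCE}. The closest positive results to ours are in \cite[Section 1.4]{CCGT}. They cover quadratic costs, and also more general costs when the cost is Lipschitz or a marginal has tails lighter than Gaussian. None of these works treats switching. Convergence results that avoid semiconcavity, under conditions comparing the tails with the cost, are given in \cite{Eck,ADM}. Our negative results resemble Loeper's counterexamples \cite{Loe} in that the geometry of the cost obstructs regularity. They concern the behaviour at infinity for a fixed noise level, and the proofs are different.

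Several tools below are borrowed. Writing a Hessian as a covariance and applying the Brascamp--Lieb inequality is the method of \cite{CP}. Second differences of entropic potentials are used systematically in \cite{GS}. Smoothing a Lipschitz perturbation at the price of a bounded error is known as Miclo's trick \cite{BGMZ}. The role of occupation times in large deviations for switching diffusions is classical \cite{EF}, and their joint density is computed in \cite{BHK}.

Section~\ref{sec:setting} describes the model and states the results. Section~\ref{sec:proof} proves the criterion and the Gaussian counterexample. Section~\ref{sec:hjb} treats the coupled system and the partially observed problem. The estimates on the reference density are proved in the Appendix.

\section{Hybrid-State Diffusion Processes and Schr\"odinger Potentials}\label{sec:setting}

\subsection{Preliminaries}

Fix $T>0$ and $m\ge2$. The following assumption is in force throughout.

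\begin{assumption}\label{ass:ref}
The vectors $b_i$ and the matrices $a_i\succ0$ are constant. For all $i\ne j$, the rate $\lambda_{ij}$ is positive, Borel, and $C^2$ in $x$. The function $\log\lambda_{ij}$ and its first two derivatives in $x$ are bounded on $[0,T]\times\R^d$.
\end{assumption}

Let $r_{ij}(x,y)$ be the transition density of \eqref{eq:model} from $(x,i)$ at time $0$ to $(y,j)$ at time $T$, and let $c_{ij}=-\log r_{ij}$. By Lemmas~\ref{lem:rep} and~\ref{lem:cost}, the cost $c$ is continuous, bounded below, and of quadratic growth. The static bridge problem is
\[
\inf_{\pi\in\Pi(\rho,\mu)}\Bigl\{\int c\,d\pi+H(\pi\mid\rho\otimes\mu)\Bigr\},
\]
where $H$ is the relative entropy. All our marginals are subgaussian, meaning that they integrate $e^{\varepsilon|x|^2}$ for some $\varepsilon>0$. By \cite[Theorem 4.2]{Nutz}, the minimizer is then the only coupling of the form $e^{-c-\varphi\oplus\psi}\rho\otimes\mu$, and the potentials are unique up to opposite additive constants. We extend them to all of $E$ by the Schr\"odinger system
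\begin{equation}\label{eq:system}
\varphi_i(x)=\log\sum_j\int r_{ij}(x,y)e^{-\psi_j(y)}\mu_j(dy),\qquad
\psi_j(y)=\log\sum_i\int r_{ij}(x,y)e^{-\varphi_i(x)}\rho_i(dx).
\end{equation}

\paragraph{Sinkhorn iteration.}
We start from $\psi^0=0$. The first formula in \eqref{eq:system} produces $\varphi^{n+1}$ from $\psi^n$, and the second produces $\psi^{n+1}$ from $\varphi^{n+1}$.

\paragraph{The coupled system.}
Given terminal data $u_j(T,\cdot)$, set
\begin{equation}\label{eq:value}
u_i(t,x)=-\log\mathbb E\bigl[e^{-u_{I_T}(T,X_T)}\mid Z_t=(x,i)\bigr].
\end{equation}
We take this as the definition of the solution of the Hamilton--Jacobi--Bellman system
\[
\partial_tu_i+b_i\cdot\nabla u_i+\tfrac12\operatorname{Tr}(a_i\nabla^2u_i)-\tfrac12\nabla u_i\cdot a_i\nabla u_i+\sum_{j\ne i}\lambda_{ij}\bigl(1-e^{u_i-u_j}\bigr)=0 .
\]
The bridge corresponds to $u_j(T,\cdot)=\psi_j-\log\mu_j$, and its drift is $b_i-a_i\nabla u_i$; see \cite{ZC}.

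\subsection{Notations}

For a measure $\rho$ on $E$, we write $\rho_i=\rho(\cdot\times\{i\})$, and use the same symbol for its density. The regime $i$ is \emph{charged} if $\rho_i\ne0$, and $\hat\rho_i$ is then the normalized measure.

A function $f$ is $\Lambda$-semiconcave if $f-\Lambda|\cdot|^2/2$ is concave, and $\alpha$-strongly convex if $f-\alpha|\cdot|^2/2$ is convex. Convex functions may take the value $+\infty$. They are always lower semicontinuous, with a domain of nonempty interior. A Borel function $f$ is \emph{$(M,\omega)$-Lipschitz} if
\[
|f(x)-f(x')|\le M|x-x'|+\omega ,
\]
and \emph{coarsely Lipschitz} if this holds on $\R^d$ for some $M,\omega$. Equivalently, $f$ is the sum of a Lipschitz function and a bounded one.

We write $A\asymp B$ when $C^{-1}B\le A\le CB$. Constants may change from line to line, and may always depend on $T$ and on the reference process.

\subsection{Main Results for the Regime-Switching Schr\"odinger Bridge}

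\begin{definition}\label{def:adm}
A measure $\rho\in\mathcal P(E)$ is \emph{admissible} if $\rho_i(dx)=e^{-U(x)-\ell_i(x)}dx$ for every charged $i$, where $U$ is strongly convex and independent of $i$, and each $\ell_i$ is coarsely Lipschitz. The same definition, without the index, applies to measures on $\R^d$.
\end{definition}

\begin{example}
Gaussian laws with a common covariance and arbitrary regime-dependent means and weights are admissible. So are double-well laws such as $Ce^{-|x|^4+|x|^2}dx$, and laws whose densities are bounded above and below on a common convex body and vanish outside it.
\end{example}

\begin{definition}\label{def:dom}
The reference process has a \emph{dominant diffusion} if the following conditions hold.
\begin{enumerate}
\item[(D1)] There is $a_*\in\{a_1,\dots,a_m\}$ with $a_k\preceq a_*$ for every $k$. We then set $\I_*=\{l:a_l=a_*\}$.
\item[(D2)] For every $k$, one has $b_k\in\operatorname{conv}\{b_l:l\in\I_*\}+\operatorname{Range}(a_*-a_k)$.
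\end{enumerate}
\end{definition}

\begin{example}
Condition (D2) follows from (D1) if the drifts coincide, or if each $a_*-a_k$ is zero or invertible. In particular, both conditions hold for arbitrary drifts when $d=1$, or when all $a_i$ are multiples of $\Id$. Condition (D1) fails for the pair $\operatorname{diag}(2,1)$, $\operatorname{diag}(1,2)$. For $a_1=I_2$, $a_2=\operatorname{diag}(1,\frac12)$ and $b_1=0$, condition (D2) holds if $b_2=(0,1)$ and fails if $b_2=(1,0)$.
\end{example}

\begin{theorem}[Criterion for semiconcavity]\label{thm:main}
Under Assumption~\ref{ass:ref}, the following statements are equivalent.
\begin{enumerate}
\item[(i)] The reference process has a dominant diffusion.
\item[(ii)] For all admissible $\rho,\mu$, the Hessians of $\varphi_i,\psi_j$ and of $\varphi^n_i,\psi^n_j$ are bounded on $\R^d$, uniformly in $i,j$ and $n\ge1$.
\item[(iii)] For all admissible $\rho,\mu$, there is $\Lambda$ such that $x\mapsto c_{ij}(x,y)+\varphi_i(x)$ is $\Lambda$-semiconcave for all $y,i,j$.
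\item[(iv)] For all admissible $\rho,\mu$, there is $\Lambda$ such that $y\mapsto c_{ij}(x,y)+\psi_j(y)$ is $\Lambda$-semiconcave for all $x,i,j$.
\end{enumerate}
\end{theorem}

Property (iv) is the one used in the stability estimates of \cite{CCGT,EKRW}. The next theorem measures its failure.

\begin{theorem}[Quadratic growth for Gaussian marginals]\label{thm:gauss}
Let Assumption~\ref{ass:ref} hold, suppose that (D1) fails, and let $\Sigma\succ0$. There is $\eta_0>0$, depending only on $\Sigma$ and the matrices $a_i$, with the following property. Let $0<\eta\le\eta_0$, let $\hat\mu_j=\mathcal N(0,\Sigma/\eta)$ for every charged $j$, and let $\int e^{|x|^2/\eta^2}d\rho<\infty$. Then, for every $i$ and all large $R$,
\[
\sup_{|x|\le R}\Delta\varphi_i(x)\asymp R^2 .
\]
Moreover, there is no $(y,j)$ for which $x\mapsto c_{ij}(x,y)+\varphi_i(x)$ is semiconcave. The same holds for $\psi$ when the roles of $\rho$ and $\mu$ are exchanged.
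\end{theorem}

One may take $\hat\rho_i=\mathcal N(0,s\Id)$ with $s<\eta^2/2$. The failure then occurs inside the support of $\rho$, and under each marginal the position is independent of the regime.

\begin{theorem}[Propagation of convexity]\label{thm:hjb}
Let Assumption~\ref{ass:ref} hold and fix $t<T$. Let $u$ be given by \eqref{eq:value} with $u_j(T,\cdot)=V+\ell_j$, where $V$ is convex.
\begin{enumerate}
\item[(a)] If there is a dominant diffusion and the $\ell_j$ are coarsely Lipschitz, then $\nabla^2u_i(t,\cdot)$ is bounded by a constant independent of $V$. With a dominant diffusion, $\nabla^2u_i(t,\cdot)$ is also bounded for the bridge between any two admissible marginals.
\item[(b)] If the $\ell_j$ are bounded, then, with or without a dominant diffusion,
\[
-C\log\bigl(2+|\nabla u_i(t,x)|\bigr)\Id\preceq\nabla^2u_i(t,x)\preceq C\Id ,
\]
where $C$ is independent of $V$ and $x$.
\item[(c)] The logarithm in (b) cannot be replaced by a function of smaller order, even for $d=m=2$, $b_i=0$, constant rates and $u_j(T,y)=|y|^2/2$.
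\end{enumerate}
\end{theorem}

\begin{remark}
We do not track the dependence of the constants on $d$, $T$ or the rates. State-dependent drifts or diffusion matrices, and models in which some switches are forbidden, are not covered.
\end{remark}

\subsection{Main Results on the Partially Observed Problem}

In the partially observed problem of \cite{EKRW}, only the law $\mu_{\mathrm p}\in\mathcal P(\R^d)$ of $X_T$ is prescribed at time $T$. Its static form is the entropic transport problem on $E\times\R^d$ with kernel $\bar r_i=\sum_jr_{ij}$. We denote the optimal coupling by $\gamma^{\rho,\mu_{\mathrm p}}$, and the coupling built from $(\varphi^{n+1},\psi^n)$ by $\gamma^{n+1,n}$.

\begin{theorem}\label{thm:partial}
Theorems~\ref{thm:main} and~\ref{thm:gauss} hold for the partially observed problem, with $\mu_{\mathrm p}$ and $-\log\bar r_i$ in place of $\mu$ and $c_{ij}$.
\end{theorem}

This supplies the hypothesis needed to apply the convergence theorem of \cite{CCGT} without compactness.

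\begin{corollary}\label{cor:sinkhorn}
Let Assumption~\ref{ass:ref} hold with a dominant diffusion, and let $\rho,\mu_{\mathrm p}$ be admissible. Then $H(\gamma^{\rho,\mu_{\mathrm p}}\mid\gamma^{n+1,n})\le C\theta^n$ for some $C>0$ and $\theta\in(0,1)$.
\end{corollary}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:gauss}}\label{sec:proof}

After rescaling time, we assume that $T=1$. Whenever (D1) holds, we also make a linear change of variables so that $a_*=\Id$. These operations preserve Assumption~\ref{ass:ref} and Definitions~\ref{def:adm} and~\ref{def:dom}.

\subsection{The reference density}

Let $\mathcal S=\{\tau\in[0,1]^m:\sum_k\tau_k=1\}$ be the simplex of occupation times, with vertices $\mathbf e_k$. Put $A_\tau=\sum_k\tau_ka_k$, $b_\tau=\sum_k\tau_kb_k$, and
\[
Q_\tau(z)=\tfrac12(z-b_\tau)\cdot A_\tau^{-1}(z-b_\tau)=\sup_p\bigl\{p\cdot(z-b_\tau)-\tfrac12p\cdot A_\tau p\bigr\}.
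\]
The second expression shows that $Q$ is jointly convex in $(\tau,z)$. Hence $\mathcal L=\min_\tau Q_\tau$ is convex. We also set
\[
q(p)=\max_k\tfrac12p\cdot a_kp,\qquad L(z)=q^*(z)=\min_{\tau\in\mathcal S}\tfrac12z\cdot A_\tau^{-1}z ,
\]
where $q^*$ is the Legendre transform and the last equality is the minimax theorem. Choose $\beta$ with $a_k\succeq\beta^{-1}\Id$ for all $k$. Then $L$ is even, convex and $2$-homogeneous, and $\nabla L$ is $\beta$-Lipschitz. Moreover, $\nabla L(z)=p$ if and only if $z\in\partial q(p)$.

When $a_*=\Id$, we write $D_k=\Id-a_k\succeq0$, $D_\tau=\Id-A_\tau$ and $\varpi(z)=\max_{l\in\I_*}b_l\cdot z$. Substituting $z-b_\tau=A_\tau z+(D_\tau z-b_\tau)$ gives
\begin{equation}\label{eq:expand}
Q_\tau(z)=\tfrac12|z|^2+\sum_k\tau_k\bigl(\tfrac12z\cdot D_kz-b_k\cdot z\bigr)+\tfrac12(D_\tau z-b_\tau)\cdot A_\tau^{-1}(D_\tau z-b_\tau).
\end{equation}

For nonempty $J\subset\I$, let $d\tau_J$ be Lebesgue measure, in $|J|-1$ of the coordinates, on the face spanned by $(\mathbf e_k)_{k\in J}$. It is a Dirac mass when $|J|=1$. Define
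\[
\m_{ij}=\sum_{J\ni i,j}d\tau_J\quad(i\ne j),\qquad \m_{ii}=\sum_{J\ni i}\tau_i\,d\tau_J .
\]
The term $J=\I$ shows that
\begin{equation}\label{eq:ball}
\m_{ij}\bigl(\{\tau:|\tau-\tau^0|\le\varepsilon\}\bigr)\ge C^{-1}\varepsilon^m,\qquad\tau^0\in\mathcal S,\ 0<\varepsilon\le1 .
\end{equation}
The next three lemmas are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:rep}
There are finite measures $P_{ij}$, random variables $\tau\in\mathcal S$ and $N\in\mathbb N$, and a random $C^2$ function $\Theta(x,y)$ such that
\[
r_{ij}(x,y)=\int e^{-Q_\tau(y-x)+\Theta(x,y)}dP_{ij},\qquad|\Theta|+|\nabla\Theta|+|\nabla^2\Theta|\le C(1+N).
\]
For each $\theta\in\R$, the image of $e^{\theta N}P_{ij}$ under $\tau$ lies between two positive multiples of $\m_{ij}$. In particular, $r_{ij}$ is continuous and bounded, and
\begin{equation}\label{eq:mixture}
r_{ij}(x,y)\asymp\int e^{-Q_\tau(y-x)}\m_{ij}(d\tau).
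\end{equation}
\end{lemma}

\begin{remark}\label{rem:sym}
Lemma~\ref{lem:rep} is the only information on $r$ used in this section. Its form is unchanged if $(x,i)$ and $(y,j)$ are exchanged and each $b_k$ is replaced by $-b_k$. Definition~\ref{def:dom} is unchanged as well. Every statement below therefore also holds with the two endpoints exchanged.
\end{remark}

We call \emph{transform} an everywhere finite function of the form
\[
F(x)=\log\sum_{i,j}\int r_{ij}(x,y)\,\nu_{ij}(dy),
\]
where the $\nu_{ij}$ are nonnegative measures. The next lemma converts bounds on second differences of a transform into pointwise Hessian bounds. It allows us to work up to bounded errors.

\begin{lemma}\label{lem:transform}
A transform $F$ is $C^2$. The following holds with constants independent of $(\nu_{ij})$ and $x$.
\begin{enumerate}
\item[(a)] There is a probability law $\mathbf P_x$ of $(i,j,y,\tau)$ with $\mathbf P_x\asymp e^{-F(x)-Q_\tau(y-x)}\nu_{ij}(dy)\m_{ij}(d\tau)$, under which $\zeta=A_\tau^{-1}(y-x-b_\tau)$ satisfies
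\[
|\nabla F(x)-\mathbf E_x\zeta|\le C,\qquad\nabla^2F(x)\succeq\tfrac12\Cov_x(\zeta)-C\Id .
\]
\item[(b)] Let $s\ge1$ and $K\ge0$. If $F(x+h)+F(x-h)-2F(x)\le Ks^2$ for all $|h|=s$, then $\nabla^2F(x)\preceq C(1+K)^2s^2\Id$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:cost}
Write $z=y-x$.
\begin{enumerate}
\item[(a)] One has $c_{ij}(x,y)=\mathcal L(z)+O(\log(2+|z|))=L(z)+O(1+|z|)$, and
\[
-C\log(2+|z|)\Id\preceq\nabla_x^2c_{ij}(x,y)\preceq C\Id .
\]
\item[(b)] If there is a dominant diffusion, with $a_*=\Id$, there are Lipschitz functions $\chi_i$ such that
\[
c_{ij}(x,y)=\tfrac12|z|^2+\chi_i(z)+\chi_j(z)+O(1).
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:growth}
For subgaussian marginals, the potentials are transforms of at most quadratic growth, and
\begin{equation}\label{eq:lower}
\varphi_i(x)\ge-L(x)-C(1+|x|),\qquad\psi_j(y)\ge-L(y)-C(1+|y|).
\end{equation}
The same holds for the iterates with $n\ge1$, with constants depending on $n$.
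\end{lemma}

\begin{proof}
Restrict each integral in \eqref{eq:system} to a bounded set of positive measure on which the other potential is bounded. Lemma~\ref{lem:cost}(a) then gives \eqref{eq:lower}. Since $L(y)-L(y-x)\le\nabla L(y)\cdot x\le\beta|x||y|$, it follows that
\[
e^{\varphi_i(x)}\le\int e^{\beta|x||y|+C(1+|x|+|y|)}d\mu\le e^{C(1+|x|^2)}.
\]
The argument for $\psi$ is symmetric, and the iterates are treated by induction.
\end{proof}

\subsection{Hessian bounds under a dominant diffusion}

The difficulty is that the conditional law of the endpoint is a mixture over terminal regimes. Each component is concentrated, but the components could lie far apart. We control their separation through the differences $\psi_j-\psi_{j'}$, and show that a Sinkhorn step halves the additive constant in their coarse Lipschitz bound, up to a fixed error.

Let $K_\chi$ be a common Lipschitz constant of the $\chi_i$, and put $M_\alpha=2K_\chi(1+1/\alpha)$.

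\begin{proposition}\label{prop:step}
Suppose that there is a dominant diffusion, with $a_*=\Id$. For $j$ in a nonempty subset of $\I$, let
\begin{equation}\label{eq:form}
g_j(y)=\exp\bigl(\tfrac12|y|^2-\mathcal W(y)-R_j(y)\bigr),
\end{equation}
where $\mathcal W$ is $\alpha$-strongly convex and $R_j$ is $(M,\omega)$-Lipschitz on $\dom\mathcal W$. Let $g_j=0$ for the other $j$, and set $F_i(x)=\log\sum_j\int r_{ij}(x,y)g_j(y)dy$. Then:
\begin{enumerate}
\item[(a)] $|\nabla^2F_i|\le C(\alpha,M,\omega)$ on $\R^d$;
\item[(b)] each difference $F_{i'}-F_i$ is $\bigl(M_\alpha,\frac\omega2+C(\alpha,M)\bigr)$-Lipschitz.
\end{enumerate}
\end{proposition}

\begin{proof}
In this proof the constants depend on $\alpha$ and $M$, but not on $\omega$, $\mathcal W$ or $x$. By Lemma~\ref{lem:cost}(b), $F_i$ is finite.

Let $\mathsf n_x$ be the probability measure proportional to $e^{x\cdot y-\mathcal W(y)}dy$, and let $\bar y(x)$ be its mean. By the Brascamp--Lieb inequality, $\nabla\bar y=\Cov(\mathsf n_x)\preceq\alpha^{-1}\Id$, so $\bar y$ is $\alpha^{-1}$-Lipschitz. Gaussian concentration for strongly log-concave measures gives $\int e^{s|y-\bar y(x)|}d\mathsf n_x\le C_s$ for all $s\ge0$.

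Let $(Y,J)$ have law $e^{-F_i(x)}r_{ij}(x,y)g_j(y)dy$. The function
\[
S(y)=\chi_i(y-x)+\chi_j(y-x)+R_j(y)
\]
is $(M+2K_\chi,\omega)$-Lipschitz on $\dom\mathcal W$. By Lemma~\ref{lem:cost}(b) and Jensen's inequality, the density of $Y$ given $J=j$, with respect to $\mathsf n_x$, is at most
\[
C\Bigl(\int e^{S(y)-S(y')}\mathsf n_x(dy')\Bigr)^{-1}\le Ce^{\omega+(M+2K_\chi)|y-\bar y(x)|}.
\]
This bound does not depend on $j$. Hence
\begin{equation}\label{eq:conc}
\log\mathbb E\,e^{s|Y-\bar y(x)|}\le\omega+C_s,\qquad s\ge0 .
\end{equation}

For $|h|=1$, Lemma~\ref{lem:cost}(b) and \eqref{eq:conc} give
\[
F_i(x+h)-F_i(x)=\log\mathbb E\,\frac{r_{iJ}(x+h,Y)}{r_{iJ}(x,Y)}\le C+\log\mathbb E\,e^{h\cdot(Y-x)}\le C+\omega+h\cdot(\bar y(x)-x).
\]
Adding the inequalities for $h$ and $-h$ and applying Lemma~\ref{lem:transform}(b) proves (a).

For (b), put $\chi=\chi_i-\chi_{i'}$. The term $\chi_J$ cancels in the ratio $r_{i'J}/r_{iJ}$, so
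\[
F_{i'}(x)-F_i(x)=\log\mathbb E\,e^{\chi(Y-x)}+O(1).
\]
Any real random variable $\xi$ satisfies $|\log\mathbb Ee^{\xi}|\le\frac14\log\mathbb Ee^{4|\xi|}$. Taking $s=8K_\chi$ in \eqref{eq:conc}, we obtain
\[
\bigl|F_{i'}(x)-F_i(x)-\chi(\bar y(x)-x)\bigr|\le\tfrac\omega4+C .
\]
The function $x\mapsto\chi(\bar y(x)-x)$ is $M_\alpha$-Lipschitz, which proves (b).
\end{proof}

\begin{proposition}\label{prop:suff}
In Theorem~\ref{thm:main}, (i) implies (ii).
\end{proposition}

\begin{proof}
Write $\mu_j=e^{-V-\ell_j}$ for charged $j$, and fix a charged $j_0$. Choose $\alpha>0$ so that $V$ and the corresponding function for $\rho$ are $2\alpha$-strongly convex. Convolving $\chi_i$ with a wide Gaussian gives $\tilde\chi_i=\chi_i+O(1)$ with $|\nabla^2\tilde\chi_i|\le\alpha/2$.

\emph{Step 1: one half-step.} Let $\psi_j(y)=\log\sum_i\int r_{ij}(x,y)\nu_i(dx)$ be finite, where the $\nu_i$ are arbitrary. Then $\psi_{j_0}+|\cdot|^2/2=\Psi+O(1)$, uniformly in $\nu$, where
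\[
\Psi(y)=\log\sum_i\int e^{x\cdot y-|x|^2/2-\tilde\chi_i(y-x)-\tilde\chi_{j_0}(y-x)}\nu_i(dx).
\]
By H\"older's inequality, $\Psi+\alpha|\cdot|^2/2$ is convex. Thus $g_j=e^{-\psi_j}\mu_j$ has the form \eqref{eq:form}, with the $\alpha$-strongly convex function $\mathcal W=V+\Psi$ and with
\[
R_j=\ell_j+\psi_j-\psi_{j_0}+O(1).
\]
The same is true for $\psi=0$, with $\Psi=|\cdot|^2/2$.

Suppose that $\psi_j-\psi_{j_0}$ is $(M_\alpha,\omega)$-Lipschitz on $\dom V$ for every charged $j$. Then $R_j$ is $(M_\alpha+C,\omega+C)$-Lipschitz there. By Proposition~\ref{prop:step}, the updated potential has a Hessian bound depending only on $\omega$ and the data. Its differences between regimes are $(M_\alpha,\omega/2+C_1)$-Lipschitz, with $C_1$ independent of $\omega$ and $\nu$. By Remark~\ref{rem:sym}, the same holds for the other half-step, after enlarging $C_1$.

\emph{Step 2: the iterates.} We start with $\omega=0$. By induction, the differences between regimes of every iterate are $(M_\alpha,2C_1)$-Lipschitz. The Hessians are therefore bounded uniformly in $n$.

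\emph{Step 3: the limit.} By \cite[Corollary 3.2]{NW}, the Sinkhorn couplings started from a zero potential converge in total variation to the optimizer whenever $c$ is continuous, bounded below, and $e^{\varepsilon c}\in L^1(\rho\otimes\mu)$ for some $\varepsilon>0$. These conditions hold here. Along a subsequence, $\varphi^n\oplus\psi^n\to\varphi\oplus\psi$ almost everywhere. By Fubini's theorem there are constants $t_n$ such that $\psi^n+t_n\to\psi$ $\mu$-almost everywhere.

For charged $j$, the function $\psi_j-\psi_{j_0}$ is therefore $(M_\alpha,2C_1)$-Lipschitz on a subset of $\dom V$ of full Lebesgue measure. By continuity, the same holds on all of $\dom V$. Step~1 now bounds $\nabla^2\varphi_i$. The bound on $\nabla^2\psi_j$ is symmetric.
\end{proof}

\subsection{Failure without a dominating matrix}

\begin{lemma}\label{lem:quad}
If the maximum of finitely many polynomials of degree at most two is differentiable on $\R^d$, then it equals one of them.
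\end{lemma}

\begin{proof}
The maximum $f$ agrees with one of the polynomials, say $f_1$, on a ball. Suppose that $f\ne f_1$, and restrict to a ray from the centre of the ball on which they differ. Let $[0,s_0]$, with $s_0>0$, be the largest initial interval on which $f=f_1$. Some difference $P=f_l-f_1$ equals $f-f_1>0$ along a sequence $s_n\downarrow s_0$. Continuity gives $P(s_0)=0$, and differentiability of $f$ gives $P'(s_0)=0$. Hence $P$ is a positive multiple of $(s-s_0)^2$. This contradicts $P\le0$ on $[0,s_0]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We find a ball that the variable $\zeta$ of Lemma~\ref{lem:transform} avoids with high probability, and then a point $x$ at which its mean is near the centre of that ball. Put $V(y)=y\cdot\Sigma^{-1}y/2$. Constants denoted by $K$ depend only on $\Sigma$ and the $a_i$. Constants denoted by $C$ may depend on all the data.

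\emph{Step 1: the ball.} Define
\[
\Gamma(u)=\max_v\{u\cdot\nabla L(v)-V(v)\}.
\]
This function is finite and convex, and its maximizers satisfy $|v|\le K|u|$. Testing with $v\in\partial q(su)$ for small $s>0$ gives $\Gamma(u)\ge|u|^2/K$. Hence $\Gamma^*$ is finite and continuous. By definition, $\Gamma^*(\nabla L(v))\le V(v)$. We claim that there are $p_0\in\R^d$ and $\kappa\in(0,1)$ such that
\begin{equation}\label{eq:gap}
V(v)\ge\Gamma^*(\nabla L(v))+\kappa\qquad\text{whenever }|\nabla L(v)-p_0|\le\kappa .
\end{equation}

Suppose not. Since $|v|\le K|\nabla L(v)|$, compactness gives $\min_{\partial q(p)}V=\Gamma^*(p)$ for every $p$. In particular, $V(\nabla q)=\Gamma^*$ wherever $q$ is differentiable. By continuity, every limit of gradients $\nabla q(p_n)$ with $p_n\to p$ minimizes $V$ on $\partial q(p)$. Since $V$ is strictly convex, there is only one such limit. But $\partial q(p)$ is the closed convex hull of these limits \cite[Theorem 25.6]{Roc}, so $q$ is differentiable everywhere. Lemma~\ref{lem:quad} then gives (D1), a contradiction.

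Fix $K_0$ such that $\Gamma(u)-p_0\cdot u\ge1$ for $|u|=K_0$.

\emph{Step 2: the potential $\psi$.} By \eqref{eq:lower} and Lemma~\ref{lem:cost}(a),
\[
e^{\psi_j(y)}\le e^{-L(y)+C(1+|y|)}\int e^{\beta|x||y|+\beta|x|^2/2+C|x|}d\rho .
\]
Take $\eta^2\beta<1$ and use $\beta|x||y|\le|x|^2/(2\eta^2)+\eta^2\beta^2|y|^2/2$. Together with \eqref{eq:lower}, this gives
\begin{equation}\label{eq:psi}
-C(1+|y|)\le\psi_j(y)+L(y)\le K\eta^2|y|^2+C(1+|y|).
\end{equation}

\emph{Step 3: the potential $\varphi$.} Write $x=\eta Ru$, $y=Rv$ and $z=y-x$, with $|u|\le K_0$ and $R\ge1$. Put $\delta_\tau(z)=\frac12z\cdot A_\tau^{-1}z-L(z)$. For $p=\nabla L(z)$ we have $L(z)=p\cdot z-q(p)\le p\cdot z-\frac12p\cdot A_\tau p$. Completing the square gives
\begin{equation}\label{eq:delta}
\delta_\tau(z)\ge\frac1{2\beta}\bigl|A_\tau^{-1}z-\nabla L(z)\bigr|^2 .
\end{equation}
For the transform $\varphi_i$, the law $\mathbf P_x$ is comparable to $e^{\mathcal G-\varphi_i(x)}dy\,\m_{ij}(d\tau)$ on the charged regimes $j$, where $\mathcal G=-Q_\tau(z)-\psi_j(y)-\eta V(y)$. By \eqref{eq:psi} and convexity of $L$,
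\begin{equation}\label{eq:G}
\mathcal G\le\eta R^2\bigl(u\cdot\nabla L(v)-V(v)\bigr)-\delta_\tau(z)+CR(1+|v|).
\end{equation}
In the other direction, $L(z)\le L(y)-\nabla L(y)\cdot x+\beta|x|^2/2$, so
\[
-c_{ij}(x,y)-\psi_j(y)-\eta V(y)\ge\eta R^2\bigl(u\cdot\nabla L(v)-V(v)-K\eta(1+|v|^2)\bigr)-CR(1+|v|).
\]
Integrate over the unit ball in $y$ centred at $Rv_*$, where $v_*$ is a maximizer in $\Gamma(u)$. This gives
\begin{equation}\label{eq:philower}
\varphi_i(\eta Ru)\ge\eta R^2\bigl(\Gamma(u)-K_1\eta\bigr)-CR,\qquad|u|\le K_0 ,
\end{equation}
where $K_1$ depends only on $\Sigma$ and the $a_i$. Choose $\eta_0$ so that
\[
\eta_0^2\beta<1,\qquad K_1\eta_0\le\kappa/2,\qquad\beta K_0\eta_0\le\kappa/4,\qquad32\beta\eta_0\le\kappa .
\]
On the sphere $|x|=\eta RK_0$, the function $\varphi_i(x)-Rp_0\cdot x$ is at least $\eta R^2/2-CR$. For large $R$ this exceeds its value at $0$. It therefore has an interior minimum at some $x_R=\eta Ru_R$ with $|u_R|<K_0$, and $\nabla\varphi_i(x_R)=Rp_0$.

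\emph{Step 4: the covariance.} We work at $x=x_R$. Consider the event $\mathcal E=\{|\zeta-Rp_0|\le\kappa R/4\}$. We claim that on $\mathcal E$, for large $R$,
\begin{equation}\label{eq:GE}
\mathcal G\le\eta R^2\bigl(\Gamma(u_R)-\kappa\bigr)+CR(1+|v|).
\end{equation}
If $|\nabla L(v)-p_0|\le\kappa$, this follows from \eqref{eq:G}, \eqref{eq:gap} and Young's inequality for $\Gamma$. Otherwise,
\[
|\nabla L(z)-Rp_0|\ge R(\kappa-\beta\eta K_0)\ge\tfrac34\kappa R,\qquad|A_\tau^{-1}z-Rp_0|\le\tfrac14\kappa R+C\le\tfrac12\kappa R .
\]
Then \eqref{eq:delta} gives $\delta_\tau(z)\ge\kappa^2R^2/(32\beta)\ge\eta\kappa R^2$, and \eqref{eq:GE} follows from \eqref{eq:G} again.

Use \eqref{eq:GE} for $v$ in a large fixed ball, and the Gaussian decay in \eqref{eq:G} outside it. With \eqref{eq:philower}, we get
\[
\mathbf P_{x_R}(\mathcal E)\le\exp\bigl(-\tfrac12\kappa\eta R^2+CR\bigr)\longrightarrow0 .
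\]
By Lemma~\ref{lem:transform}(a), $|\mathbf E_{x_R}\zeta-Rp_0|\le C$. Hence $\operatorname{Tr}\Cov_{x_R}(\zeta)\ge R^2/C$, and the same lemma gives $\Delta\varphi_i(x_R)\ge R^2/C$ for large $R$. Since $|x_R|\le\eta K_0R$, this is the required lower bound.

The upper bound follows from Lemma~\ref{lem:growth} and Lemma~\ref{lem:transform}(b) with $s=1+|x|$. Finally, for fixed $(y,j)$, Lemma~\ref{lem:cost}(a) gives $\Delta_xc_{ij}(x_R,y)\ge-C\log R$. Thus $c_{ij}(\cdot,y)+\varphi_i$ is not semiconcave. The statement for $\psi$ follows from Remark~\ref{rem:sym}.
\end{proof}

\subsection{Failure of the drift condition}

When (D1) holds, $L$ is quadratic and the preceding argument gives nothing. The obstruction now appears at scale $\sqrt{|x|}$.

\begin{proposition}\label{prop:drift}
Suppose that (D1) holds and (D2) fails. There are admissible $\rho,\mu$ and a regime $i$, with $\rho_i$ Gaussian, such that $c_{ij}(\cdot,y)+\varphi_i$ is not semiconcave for any $(y,j)$.
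\end{proposition}

\begin{proof}
Let $k$ violate (D2). By separation, there is $p_0$ with
\begin{equation}\label{eq:sep}
D_kp_0=0,\qquad b_k\cdot p_0>\varpi(p_0).
\end{equation}
We first choose the potential, and then construct marginals that produce it.

\emph{Step 1: a cone on which the kernel is Gaussian.} Choose $y_0$ with $y_0\cdot p_0>0$, such that $D_ly_0\ne0$ for $l\notin\I_*$ and $b_l\cdot y_0\ne b_{l'}\cdot y_0$ whenever $b_l\ne b_{l'}$. There are $i\in\I_*$, $\varepsilon>0$, and a closed convex cone $\mathcal K$ with $y_0$ in its interior, such that the following holds. If $y\in\mathcal K$, $|x|\le\varepsilon|y|$ and $z=y-x$, then $b_i\cdot z=\varpi(z)$, and $z\cdot D_lz\ge|z|^2/C$ for $l\notin\I_*$.

For such $z$, formula \eqref{eq:expand} gives $Q_\tau(z)\ge|z-b_i|^2/2-C$ for all $\tau$. Since $\m_{ii}$ has an atom at $\mathbf e_i$, it follows from \eqref{eq:mixture} that
\begin{equation}\label{eq:cone}
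r_{ii}(x,y)\asymp\sum_jr_{ij}(x,y)\asymp e^{-|y-x-b_i|^2/2},\qquad y\in\mathcal K,\ |x|\le\varepsilon|y| .
\end{equation}
Let $B\succeq4\Id$ be a multiple of the positive definite matrix
\[
\frac{y_0y_0^\top}{y_0\cdot p_0}+\Id-\frac{p_0p_0^\top}{|p_0|^2}.
\]
Then $Bp_0$ is a positive multiple of $y_0$.

\emph{Step 2: the marginals.} Define
\[
G(y)=e^{y\cdot B^{-1}y/2}\mathbf 1_{\mathcal K}(y),\qquad\varphi_i(x)=\log\int r_{ii}(x,y)G(y)dy .
\]
The integral is finite because $A_\tau\preceq\Id$. By Lemma~\ref{lem:transform}(a), $\nabla^2\varphi_i\succeq-C\Id$. Let both marginals charge only the regime $i$, with
\[
\rho_i=\mathcal N(0,s\Id),\qquad f=e^{-\varphi_i}\rho_i,\qquad\psi_i(y)=\log\int r_{ii}(x,y)f(x)dx,\qquad\mu_i=Ge^{\psi_i}.
\]
The measure $f(x)r_{ii}(x,y)G(y)\,dx\,dy$ has marginals $\rho_i$ and $\mu_i$. Hence $\mu$ is a probability measure, and $(\varphi_i,\psi_i)$ solves \eqref{eq:system}.

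We check that $\mu$ is admissible for small $s$. The function $-\log f$ is $(s^{-1}-C)$-strongly convex, and $f(x)\le C_se^{-|x|^2/(4s)}$. Let
\[
\tilde\psi(y)=\log\int e^{-|y-x-b_i|^2/2}f(x)dx .
\]
The Brascamp--Lieb inequality gives $\nabla^2\tilde\psi\preceq-\frac12\Id$ for small $s$. Also, $\tilde\psi(y)\ge-|y|^2/2-C_s(1+|y|)$. If $s\le\varepsilon^2/8$, the region $|x|>\varepsilon|y|$ contributes at most $C_se^{-|y|^2}$ to each of $e^{\psi_i(y)}$ and $e^{\tilde\psi(y)}$. This is negligible for large $|y|$. By \eqref{eq:cone} and continuity, $\psi_i-\tilde\psi$ is therefore bounded on $\mathcal K$. Since $-\tilde\psi(y)-y\cdot B^{-1}y/2$ is $\frac14$-strongly convex, $\mu$ is admissible.

\emph{Step 3: a limit of $\varphi_i$ at infinity.} For fixed $\tau$ and $x$, the function $y\mapsto-Q_\tau(y-x)+y\cdot B^{-1}y/2$ is a concave quadratic, with Hessian bounded and bounded away from zero. Its maximum is
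\[
P(\tau,x)=\tfrac12(x+b_\tau)\cdot(B-A_\tau)^{-1}(x+b_\tau),
\]
attained at $y=B(B-A_\tau)^{-1}(x+b_\tau)$. Like $Q$, the function $P$ is convex in $\tau$. Hence \eqref{eq:mixture} gives
\begin{equation}\label{eq:vertex}
\varphi_i(x)\le\max_lP(\mathbf e_l,x)+C .
\end{equation}

Fix $u$, and put $x_R(u)=R(B-\Id)p_0+\sqrt R\,u$. Let $\I_0=\{l:D_lp_0=0\}$, which contains $\I_*$ and $k$. For $l\in\I_0$ we have $(B-a_l)p_0=(B-\Id)p_0$, so
\[
P(\mathbf e_l,x_R(u))=\mathcal A_R(u)+Rf_l(u)+O(\sqrt R),
\]
where
\[
\mathcal A_R(u)=\tfrac12R^2p_0\cdot(B-\Id)p_0+R^{3/2}p_0\cdot u,\qquad f_l(u)=b_l\cdot p_0+\tfrac12u\cdot(B-a_l)^{-1}u .
\]
For $l\notin\I_0$, the coefficient of $R^2$ is
\[
\max_p\bigl\{p\cdot(B-\Id)p_0-\tfrac12p\cdot(B-\Id)p-\tfrac12p\cdot D_lp\bigr\}<\tfrac12p_0\cdot(B-\Id)p_0 .
\]
These regimes therefore do not contribute to \eqref{eq:vertex} for large $R$.

Conversely, let $l\in\I_0$ and $|\tau-\mathbf e_l|\le R^{-2}$. Then $P(\tau,x_R(u))=P(\mathbf e_l,x_R(u))+O(1)$. The maximum point is $RBp_0+O(\sqrt R)$, so the unit ball around it lies in $\mathcal K$ for large $R$. By \eqref{eq:ball}, $\varphi_i(x_R(u))\ge P(\mathbf e_l,x_R(u))-C\log R$. We conclude that
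\begin{equation}\label{eq:blowup}
\frac{\varphi_i(x_R(u))-\mathcal A_R(u)}R\longrightarrow f_\infty(u):=\max_{l\in\I_0}f_l(u).
\end{equation}

\emph{Step 4: conclusion.} Suppose that $c_{ij}(\cdot,y)+\varphi_i$ is $\Lambda$-semiconcave. Since $\mathcal L$ is convex, Lemma~\ref{lem:cost}(a) gives
\[
\varphi_i(x+h)+\varphi_i(x-h)-2\varphi_i(x)\le\Lambda|h|^2+C\log(2+|x|+|h|).
\]
Take $x=x_R(u)$ and $h=\sqrt R\,v$. As $\mathcal A_R$ is affine, \eqref{eq:blowup} yields
\[
f_\infty(u+v)+f_\infty(u-v)-2f_\infty(u)\le\Lambda|v|^2 .
\]
The convex function $f_\infty$ is therefore differentiable. By Lemma~\ref{lem:quad}, it equals a single $f_l$. Evaluating at $u=0$ and using \eqref{eq:sep} gives $b_l\cdot p_0>\varpi(p_0)$, so $l\notin\I_*$. Comparing $f_l$ with $f_i$ at infinity gives $(B-a_l)^{-1}\succeq(B-\Id)^{-1}$. This means $a_l\succeq\Id$, so $l\in\I_*$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
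Proposition~\ref{prop:suff} gives (i)$\Rightarrow$(ii). By Lemma~\ref{lem:cost}(a) and Remark~\ref{rem:sym}, $c$ is uniformly semiconcave in each variable, so (ii) implies (iii) and (iv). If (i) fails, then Theorem~\ref{thm:gauss} with Gaussian $\rho$, or Proposition~\ref{prop:drift}, shows that (iii) fails. By Remark~\ref{rem:sym}, (iv) fails as well.
\end{proof}

\section{Proofs of Theorems~\ref{thm:hjb} and~\ref{thm:partial}}\label{sec:hjb}

\begin{proof}[Proof of Theorem~\ref{thm:hjb}]
\emph{(a)} Rescale $[t,T]$ to $[0,1]$ and normalize $a_*=\Id$. The first claim is Proposition~\ref{prop:step}(a), with $\mathcal W=V+|\cdot|^2/2$, $\alpha=1$ and $R_j=\ell_j$.

For the bridge, take $T=1$ and $a_*=\Id$. The proof of Proposition~\ref{prop:suff} shows that $e^{-\psi_j}\mu_j$ has the form \eqref{eq:form}. Add $\frac12\bigl(\frac1{1-t}-1\bigr)|y|^2$ both to $\frac12|y|^2$ and to $\mathcal W$. After rescaling $[t,1]$ to $[0,1]$ and space by $\sqrt{1-t}$, we again have the form \eqref{eq:form}, and Proposition~\ref{prop:step}(a) applies.

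\emph{(b)} Rescale $[t,T]$ to $[0,1]$. The function $F=-u_i(0,\cdot)$ is a transform, since $e^{-V}$ grows at most exponentially. Lemma~\ref{lem:transform}(a) gives the upper bound on $\nabla^2u_i$. For the lower bound, set
\[
\mathcal U(\tau,x)=-\log\int e^{-Q_\tau(y-x)-V(y)}dy,\qquad\Phi(x)=\min_{\tau\in\mathcal S}\mathcal U(\tau,x).
\]
By Pr\'ekopa's theorem \cite{Pre}, marginals of log-concave functions are log-concave. Hence $\mathcal U$ is jointly convex, and $\Phi$ is convex. By \eqref{eq:mixture}, $e^{F(x)}\asymp\sum_j\int e^{-\mathcal U(\tau,x)}\m_{ij}(d\tau)$.

Fix $x$ and a minimizer $\tau^0$, and put $p=-\nabla_x\mathcal U(\tau^0,x)$. The smooth function $\mathcal U(\tau^0,\cdot)$ touches $\Phi$ from above at $x$, so $\nabla\Phi(x)=-p$. Therefore
\begin{equation}\label{eq:up}
F(x+h)\le C-\Phi(x+h)\le C-\Phi(x)+p\cdot h,\qquad h\in\R^d .
\end{equation}
Let $Y$ have density proportional to $e^{-Q_{\tau^0}(y-x)-V(y)}$. Its mean is $x+b_{\tau^0}+A_{\tau^0}p$, and its covariance is at most $A_{\tau^0}$ by the Brascamp--Lieb inequality. Jensen's inequality gives
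\[
\mathcal U(\tau,x)-\mathcal U(\tau^0,x)\le\mathbb E\bigl[(Q_\tau-Q_{\tau^0})(Y-x)\bigr]\le C|\tau-\tau^0|(1+|p|^2).
\]
By \eqref{eq:ball} with $\varepsilon=(1+|p|^2)^{-1}$, we get $F(x)\ge-\Phi(x)-C\log(2+|p|)$. Combining this with \eqref{eq:up},
\begin{equation}\label{eq:tangent}
F(x+h)-F(x)-p\cdot h\le C\log(2+|p|),\qquad h\in\R^d .
\end{equation}
Lemma~\ref{lem:transform}(b), with $s^2=2\log(2+|p|)$, now gives $\nabla^2F(x)\preceq C\log(2+|p|)\Id$.

It remains to replace $p$ by $\nabla F(x)$. Since $\nabla^2F\succeq-C\Id$, inequality \eqref{eq:tangent} for $|h|=1$ gives $|\nabla F(x)-p|\le C\log(2+|p|)$. Hence $2+|p|\le C(2+|\nabla F(x)|)$. No constant depends on $V$.

\emph{(c)} Take $T=1$, $t=0$, unit rates, $a_1=I_2$ and $a_2=\left(\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right)$. Start from regime $1$. By the computation in the proof of Lemma~\ref{lem:rep}, the time $\tau_2$ spent in regime $2$ has an atom at $0$, and otherwise a density bounded above and below on $(0,1)$. Gaussian convolution gives, at $x=(R,s)$,
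\[
e^{-u_1(0,x)}=e^{-R^2/4}\bigl(A(s)+B_R(s)\bigr),\qquad A(s)=A(0)e^{-s^2/4},
\]
\[
B_R(s)=\int_0^1w(v)\exp\Bigl(-\frac{(s-vR/4)^2}{4-v^2/4}\Bigr)dv,
\]
where $A(0)>0$ and $w\asymp1$. For large $R$ and $0\le s\le R/8$, we have $B_R\asymp1/R$, $|B_R'|\le CB_R$ and $B_R''\ge-CB_R$. There is thus $s_R$ in this interval with $A(s_R)=B_R(s_R)$, and $s_R^2=4\log R+O(1)$. At this point,
\[
-\partial_s^2u_1=\frac{A''+B_R''}{2A}-\Bigl(\frac{A'+B_R'}{2A}\Bigr)^2\ge\frac{s_R^2}8-C-\Bigl(\frac{s_R}4+C\Bigr)^2\ge\frac15\log R
\]
for large $R$. On the other hand, $|\nabla u_1(0,(R,s_R))|\le CR$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
Treat the unobserved regime as a single terminal label. The kernel $\bar r_i$ has the representation of Lemma~\ref{lem:rep}, with $\sum_jP_{ij}$ and $\sum_j\m_{ij}$. Functions built from $\bar r_i$ as in \eqref{eq:system} are transforms, with measures $\nu_{ij}$ independent of $j$. Thus Lemma~\ref{lem:transform} applies, and Lemmas~\ref{lem:cost}(a) and~\ref{lem:growth} hold with the same proofs. Summing Lemma~\ref{lem:cost}(b) over $j$ gives the same expansion, with the Lipschitz function $\min_j\chi_j$ in place of $\chi_j$.

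These are the only properties of the kernel used in Propositions~\ref{prop:step} and~\ref{prop:suff} and in Theorem~\ref{thm:gauss}. Proposition~\ref{prop:drift} also uses \eqref{eq:ball} and \eqref{eq:cone}, and both hold for $\bar r_i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sinkhorn}]
We use \cite[Theorem 1.3(i)]{CCGT}. It applies to a Polish initial space and the terminal space $\R^d$, when the cost is $C^1$ in $y$, the maps $y\mapsto c(z,y)+\psi^n(y)$ are semiconcave uniformly in $z$ and $n$, and the terminal marginal satisfies Talagrand's $T_2$ inequality. It bounds the relative entropy of the optimizer with respect to the iterates by a geometric factor times its initial value.

The semiconcavity follows from Theorem~\ref{thm:partial} and the semiconcavity of the cost. Smoothing the coarsely Lipschitz part shows that $\mu_{\mathrm p}$ is a bounded perturbation of a strongly log-concave measure. Strongly log-concave measures satisfy $T_2$, and this inequality is stable under bounded perturbations \cite[Corollary 1.7]{GRS}. Finally, the relative entropy with respect to each iterate is finite by Lemma~\ref{lem:growth}.
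\end{proof}

\appendix
\section{Proof of the Estimates on the Reference Process Density}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
Let $P_i^\circ$ be the law under which $I$ starts from $i$, jumps between any two regimes at rate one, and is independent of $W$. Let $P_{ij}$ be its restriction to $\{I_1=j\}$. Let $N$ be the number of jumps, and $\tau_k$ the time spent in $k$. By Girsanov's theorem for jump intensities, the reference law has density
\[
\mathcal D=\prod_{s:\,I_{s-}\ne I_s}\lambda_{I_{s-}I_s}(s,X_s)\,\exp\Bigl(\int_0^1\sum_{k\ne I_s}\bigl(1-\lambda_{I_sk}(s,X_s)\bigr)ds\Bigr)
\]
with respect to $P_i^\circ$.

Put $M_s=\int_0^s\sigma_{I_v}dW_v$ and $\mathsf A_s=\int_0^sa_{I_v}dv$. Given $I$, the endpoint $X_1$ has law $\mathcal N(x+b_\tau,A_\tau)$ and is independent of the process $\Xi_s=M_s-\mathsf A_sA_\tau^{-1}M_1$. The path with endpoint $y$ is
\[
X_s=x+\int_0^sb_{I_v}dv+\mathsf A_sA_\tau^{-1}(y-x-b_\tau)+\Xi_s .
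\]
It is affine in $(x,y)$, with uniformly bounded linear part. Evaluate $\mathcal D$ on this path and set $\Theta=\log\mathcal D-\frac12\log\det(2\pi A_\tau)$. This gives the representation, and the bounds on $\Theta$ follow from Assumption~\ref{ass:ref}.

Now fix a sequence of regimes $i=i_0,\dots,i_N=j$ with consecutive terms distinct. Suppose that it visits each $k$ exactly $n_k$ times, and let $J=\{k:n_k\ge1\}$. On the event that $I$ follows this sequence, the holding times have constant density $e^{-(m-1)}$ on their simplex. Its contribution to the law of $\tau$ is therefore
\[
e^{-(m-1)}\prod_{k\in J}\frac{\tau_k^{n_k-1}}{(n_k-1)!}\,d\tau_J .
\]
If $i=j$ and $|J|\ge2$, then $n_i\ge2$. So in all cases this contribution is at most $\m_{ij}/\prod_{k\in J}(n_k-1)!$. There are at most $m^{\sum n_k}$ sequences with given counts, and
\[
\sum_{(n_k)}\prod_{k\in J}\frac{(me^{|\theta|})^{n_k}}{(n_k-1)!}<\infty .
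\]
This proves the upper comparison. For the lower one, given $J\ni i,j$, take a sequence visiting each regime of $J$ once, with a final return to $i$ if $i=j$ and $|J|\ge2$. Its contribution is a constant multiple of the term of $\m_{ij}$ indexed by $J$.

Taking $\theta=\pm C$ gives \eqref{eq:mixture}. Continuity follows by dominated convergence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transform}]
Let $\mathbf P_x=e^{-F(x)-Q_\tau(y-x)+\Theta(x,y)}\nu_{ij}(dy)\,dP_{ij}$. By Lemma~\ref{lem:rep}, its marginal in $(i,j,y,\tau)$ satisfies the stated comparison, and $\mathbf E_xe^{\theta N}\le C_\theta$ for every $\theta$. We have
\begin{equation}\label{eq:laplace}
e^{F(x+h)-F(x)}=\mathbf E_x\exp\bigl(h\cdot\zeta-\tfrac12h\cdot A_\tau^{-1}h+\Theta(x+h,y)-\Theta(x,y)\bigr).
\end{equation}
The exponent is at least $h\cdot\zeta-C|h|^2-C(1+N)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:mgf}
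\mathbf E_xe^{h\cdot\zeta/2}\le C\exp\bigl(C|h|^2+\tfrac12(F(x+h)-F(x))\bigr).
\end{equation}
Thus $\zeta$ and $N$ have all exponential moments, and we may differentiate \eqref{eq:laplace} twice under the expectation. With $\xi=\zeta+\nabla_x\Theta$,
\[
\nabla F=\mathbf E_x\xi,\qquad\nabla^2F=\Cov_x(\xi)+\mathbf E_x\bigl[\nabla_x^2\Theta-A_\tau^{-1}\bigr].
\]
The last expectation is bounded, and $\mathbf E_x|\xi-\zeta|^2\le C$. This proves (a), and also gives $\nabla^2F\preceq2\Cov_x(\zeta)+C\Id$.

For (b), let $e$ be a unit vector and $\zeta'$ an independent copy of $\zeta$. Put $S=e\cdot(\zeta-\zeta')$, which is symmetric. Multiplying \eqref{eq:mgf} for $h=se$ and $h=-se$ gives
\[
\mathbf E\cosh(sS/2)\le e^{C(1+K)s^2}.
\]
The function $v\mapsto\cosh\sqrt v$ is convex on $[0,\infty)$. Jensen's inequality therefore yields $(\mathbf ES^2)^{1/2}\le C(1+K)s$. Since $\mathbf ES^2=2\,e\cdot\Cov_x(\zeta)e$, this proves (b).
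\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
\emph{(a)} The map $\tau\mapsto Q_\tau(z)$ is Lipschitz with constant $C(1+|z|^2)$. By \eqref{eq:mixture} and \eqref{eq:ball},
\[
\mathcal L(z)-C\le c_{ij}(x,y)\le\mathcal L(z)+C\log(2+|z|).
\]
Removing the drifts changes $Q_\tau(z)$ by $O(1+|z|)$, which gives the second expansion.

The function $-c_{ij}(\cdot,y)$ is a transform, so Lemma~\ref{lem:transform}(a) gives the upper Hessian bound. Since $\mathcal L$ is convex, the second differences of $-c_{ij}(\cdot,y)$ with step $h$ are at most $C\log(2+|z|+|h|)$. Lemma~\ref{lem:transform}(b) with $s^2=2\log(2+|z|)$ gives the lower bound.

\emph{(b)} By (D2), $b_k=\bar b_k+D_kv_k$ with $\bar b_k\in\operatorname{conv}\{b_l:l\in\I_*\}$. Define
\[
w_k(z)=\tfrac12(z-v_k)\cdot D_k(z-v_k)+\varpi(z)-\bar b_k\cdot z\ge0 .
\]
For $l\in\I_*$ we have $w_l(z)=\varpi(z)-b_l\cdot z$, so $\min_kw_k=0$. Moreover,
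\[
\tfrac12z\cdot D_kz-b_k\cdot z=w_k(z)-\varpi(z)+O(1),\qquad|D_kz-b_k|^2\le C(1+w_k(z)).
\]
Inserting this in \eqref{eq:expand} gives
\begin{equation}\label{eq:sandwich}
\sum_k\tau_kw_k-C\le Q_\tau(z)-\tfrac12|z|^2+\varpi(z)\le C\Bigl(1+\sum_k\tau_kw_k\Bigr).
\end{equation}
We claim that, for each $\theta>0$, uniformly over $w_k\ge0$ with $\min_kw_k=0$,
\begin{equation}\label{eq:product}
\int e^{-\theta\sum_k\tau_kw_k}\m_{ij}(d\tau)\asymp\frac1{(1+w_i)(1+w_j)} .
\end{equation}

For the upper bound, consider each face $J$. Suppose first that $J$ contains an index outside $\{i,j\}$, and use the other indices as coordinates. The integral is then at most
\[
\int_0^1\!\!\int_0^1e^{-\theta(\tau_iw_i+\tau_jw_j)}d\tau_i\,d\tau_j\quad(i\ne j),\qquad\int_0^1\tau_ie^{-\theta\tau_iw_i}d\tau_i\quad(i=j).
\]
If $J=\{i,j\}$ with $i\ne j$, the part where $\tau_j\ge\frac12$ contributes at most $Ce^{-\theta w_j/2}/(1+w_i)$, and the other part is symmetric. If $J=\{i\}$, the contribution is $e^{-\theta w_i}$. Each of these terms has the required bound.

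For the lower bound, choose $k$ with $w_k=0$ and take $J=\{i,j,k\}$. Restrict to $\tau_l\le1/(2+2w_l)$ for $l\in\{i,j\}\setminus\{k\}$. On this set the integrand is at least $e^{-\theta}$, and its $\m_{ij}$-measure is at least a constant times the right side of \eqref{eq:product}.

By \eqref{eq:mixture}, \eqref{eq:sandwich} and \eqref{eq:product}, the expansion in (b) holds with
\[
\chi_i=\log(1+w_i)-\tfrac12\varpi .
\]
This function is Lipschitz, because $|\nabla w_i|\le C(1+\sqrt{w_i})$ almost everywhere.
\end{proof}

\end{document}
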